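# Optimal rates for heavy cumulative incidence tails under censoring and competing risks, and the price of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the tail and the high quantiles of one cumulative incidence function can be estimated from randomly censored competing risks data. Each cause has a Pareto-type density with a Hall–Welsh bound on the remainder, and the censoring tail is regularly varying. Matching local minimax lower and upper bounds are proved at every level and for every strength of censoring. The estimators require only the second order exponents.

For extrapolated quantiles, the rate of Worms and Worms at their best threshold is optimal, and it remains attainable without their weak censoring condition. At lower levels the competing causes matter. If the cause of interest and one competitor both have a larger extreme value index than the censoring time, then at low enough levels every estimator falls short of the weak censoring rate by a power of $n$. In that situation, not knowing the second order exponents can cost a further power of $n$ in the worst case. The attainable adaptive rates are characterised for every finite family of exponents.

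## 1 Introduction

In reliability, medicine and insurance, a duration can often end for one of several reasons, and observation may stop before it ends at all. Censoring then hides the cause as well as the date. This work measures what that loss of information costs when the upper tail is of interest.

Let $X\ge0$ be a lifetime and $\mathcal C\in\{1,\dots,K\}$ its cause, with $K\ge2$. Let $C\ge 0$ be a censoring time independent of $(X,\mathcal C)$. The distribution functions $F$ of $X$ and $G$ of $C$ are continuous. We observe $n$ independent copies of
$$Z=\min(X,C),\qquad \xi=\mathcal C\,\mathbb I_{X\le C},$$
and write $\bar H=\bar F\bar G$ for the survival function of $Z$. For each cause $j$, put
$$F^{(j)}(x)=\mathbb P(X\le x,\mathcal C=j),\qquad \pi_j=\mathbb P(\mathcal C=j),\qquad \bar F^{(j)}=\pi_j-F^{(j)}.$$
For a fixed cause $k$, the objects of interest are the tail $\bar F^{(k)}(x)$, the quantile $x^{(k)}_p$ solving $\bar F^{(k)}(x)=p$, and the total incidence $\pi_k$.

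Worms and Worms (2018) assume that the $\bar F^{(j)}$ and $\bar G$ are regularly varying with indices $-1/\gamma_j$ and $-1/\gamma_C$. They start from the Aalen–Johansen estimator
$$F_n^{(j)}(x)=\sum_{Z_i\le x}\frac{\mathbb I_{\xi_i=j}}{n\bar G_n(Z_i^-)},$$
where $\bar G_n$, like $\bar F_n$ below, is a Kaplan–Meier estimator. For a threshold $t_n$, let $v_n=n\bar F^{(k)}(t_n)\bar G(t_n)$. Their Corollary 2 estimates $\bar F^{(k)}(t_n)$ with relative error of order $v_n^{-1/2}$. Under a second order condition, their Corollary 1 estimates $x^{(k)}_{p_n}$ with relative error of order $v_n^{-1/2}\log(\bar F^{(k)}(t_n)/p_n)$. Both results require weak censoring, $\gamma_k<\gamma_C$. We ask whether any estimator can improve these rates or dispense with this condition.

With a single cause, the condition can be avoided. See Einmahl et al. (2008) and Beirlant et al. (2019) for the index, and Necir et al. (2026) for extreme quantiles. But the total mass is then known to be one. With several causes, the mass $\pi_k$ in $\bar F^{(k)}=\pi_k-F^{(k)}$ is unknown, and part of it lies beyond the range of the data. One can extrapolate the tail of cause $k$ to recover it. One can also extrapolate the tails of all the other causes and use $\pi_k=1-\sum_{j\ne k}\pi_j$.

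We prove that, under Hall–Welsh conditions, the better of these two methods is rate optimal. As a result, the index to compare with $\gamma_C$ is
$$\gamma_*=\min\Big(\gamma_k,\ \max_{j\ne k}\gamma_j\Big).$$
We also prove that, when $\gamma_*>\gamma_C$ and the second order exponents are unknown, no estimator performs uniformly as well as the better method. The loss can be a power of $n$.

For complete data with one cause, lower bounds are due to Hall and Welsh (1984), Drees (1998) and, for extreme quantiles, Novak (2014). There, adaptation for the index costs only a power of $\log\log n$ (Carpentier and Kim, 2015). Unobserved mass is recovered by extrapolation in the cure models of Escobar-Bach and Van Keilegom (2019) and Beirlant et al. (2025). Our treatment of adaptation follows the idea, developed by Cai and Low (2005) in Gaussian models, of comparing two classes at a time. We know of no earlier lower bound for the tail of a cumulative incidence function.

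Section 2 states the results, Section 3 gives examples and Section 4 concludes. The proofs are in Section 5, and two technical lemmas are in the Appendix.

## 2 Assumptions and Statement of the results

We fix positive numbers $\alpha_j=1/\gamma_j$ and $\alpha_C=1/\gamma_C$, a constant $L\ge2K$, and a continuous $G$ such that
$$\bar G\ \text{ is regularly varying with index }-\alpha_C.\tag{1}$$
Nothing else is assumed about $G$.

For $\beta\in(0,\infty)^K$, let $\mathcal P_n(\beta)$ be the set of laws of $(X,\mathcal C)$, with $F$ continuous, for which each $F^{(j)}$ has on $[1,\infty)$ a density
$$f_j(u)=c_ja_ju^{-a_j-1}\big(1+\eta_j(u)\big),\qquad |\eta_j(u)|\le\tfrac12u^{-\beta_j},\tag{2}$$
with $1/L\le c_j\le L$ and $|a_j-\alpha_j|\le1/\log n$. This is the condition of Hall and Welsh (1984), localised around the indices $\alpha_j$. The second order parameter corresponds to $\rho_j=-\beta_j$. Any fixed law with these indices and with $\eta_j(u)=O(u^{-\beta_j})$ satisfies (2), for $L$ large enough, after a change of time unit.

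Define
$$\sigma_j^2(x)=\frac{x^{-\alpha_j}}{n\bar G(x)},\qquad V_j(y,z)=\int_y^z\sigma_j^2(u)\frac{du}u,\qquad v_n(x)=nx^{-\alpha_k}\bar G(x).$$
Let $t_j$, which depends on $n$ and $\beta_j$, be the unique solution of $\sigma_j(t)=t^{-\alpha_j-\beta_j}$. This threshold balances noise and bias for cause $j$.

We call cause $j$ *strong*, *critical* or *weak* according as $\gamma_j>\gamma_C$, $\gamma_j=\gamma_C$ or $\gamma_j<\gamma_C$. Set
$$E_j(x)=\begin{cases}\sigma_j(t_j)&\text{if $j$ is strong},\\ V_j(x,x\vee t_j)^{1/2}&\text{if $j$ is critical},\\0&\text{if $j$ is weak}.\end{cases}$$
The rate is, for $x\ge1$,
$$r_n(x;\beta)=\begin{cases}v_n(x)^{-1/2}+x^{\alpha_k}\min\Big(E_k(x),\ \max\limits_{j\ne k}E_j(x)\Big)&\text{if }x\le t_k,\\[2mm] v_n(t_k)^{-1/2}\big(1+\log(x/t_k)\big)&\text{if }x>t_k.\end{cases}\tag{3}$$
Note that $v_n(x)^{-1/2}=x^{\alpha_k}\sigma_k(x)$ and $v_n(t_k)^{-1/2}=t_k^{-\beta_k}$.

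Errors are measured on the logarithmic scale. The target $\mu_n$ and its level $x_n$ are any one of the following:

- **(a)** $\mu_n=\log\bar F^{(k)}(x_n)$, for an arbitrary sequence $x_n\ge2$;
- **(b)** $\mu_n=\log x^{(k)}_{p_n}$, for an arbitrary sequence $p_n\to0$, with $x_n=p_n^{-\gamma_k}$;
- **(c)** $\mu_n=\log\pi_k$, with $x_n=2$.

We write $\beta\wedge\beta'$ for the coordinatewise minimum.

**Theorem 1.** *Assume (1), and let $\beta^0,\beta^1\in(0,\infty)^K$, possibly equal. For each target there is $c_0>0$ such that, for all large $n$, every estimator $\hat\mu_n$ satisfies*
$$\sup_{P\in\mathcal P_n(\beta^0)\cup\mathcal P_n(\beta^1)}\mathbb P\Big(|\hat\mu_n-\mu_n|>c_0\,r_n(x_n;\beta^0\wedge\beta^1)\Big)\ge\frac14 .$$
*This holds even if $G$ is known.*

**Theorem 2.** *Assume (1). For each target, the estimator of Subsection 5.3, which uses $\beta$ but not $G$, $L$ or the $\alpha_j$, satisfies*
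$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_n(\beta)}\mathbb P\big(|\hat\mu_n-\mu_n|>M\,r_n(x_n;\beta)\big)=0 .$$

**Remark 1.** When $x_n/t_k\to\infty$, (3) is the rate in Corollary 1 of Worms and Worms (2018) at the threshold $t_k$. That rate is therefore minimax, and it is attainable for every $\gamma_C$.

Their results concern a fixed law. For $x_n\le t_k$, the lower bound holds in that sense too.

**Proposition 1.** *Assume (1), let $x_n\le t_k$, and let $0<w_n=o(r_n(x_n;\beta))$. For each target and every sequence of estimators, there is a law not depending on $n$ under which*
$$\limsup_{n\to\infty}\mathbb P(|\hat\mu_n-\mu_n|>w_n)\ge1/5 .$$
*This law satisfies (2) with $a_j=\alpha_j$, $c_j=1/(2K)$ and $\eta_j(u)\sim-\frac14u^{-\beta_j}$.*

Such a law has $\bar F^{(j)}(u)=c_ju^{-\alpha_j}\{1-(d_j+o(1))u^{-\beta_j}\}$ with $d_j>0$. It thus satisfies both the first and the second order conditions of Worms and Worms (2018).

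To express (3) in powers of $n$, put
$$\tau_j=\frac1{\alpha_j+\alpha_C+2\beta_j},\qquad\theta_j=\min\Big(\frac12,(\alpha_j+\beta_j)\tau_j\Big),\qquad\Theta(\beta)=\max\Big(\theta_k,\min_{j\ne k}\theta_j\Big).$$

**Corollary 1.** *Assume (1).*

*(i) The minimax rate for $\pi_k$ is $r_n(2;\beta)=n^{-\Theta(\beta)+o(1)}$.*

*(ii) If $\gamma_*<\gamma_C$, then $r_n(x;\beta)=v_n(x)^{-1/2}$ for all $x\le t_k$.*

*(iii) If $\gamma_*>\gamma_C$, then $\tau_0=(1-2\Theta(\beta))/(\alpha_C-\alpha_k)$ belongs to $(0,\tau_k]$. For $x_n=n^{\tau+o(1)}$, we have $r_n(x_n;\beta)=n^{-\zeta(\tau)+o(1)}$, where*
$$\zeta(\tau)=\begin{cases}\Theta(\beta)-\alpha_k\tau&\text{if }0\le\tau\le\tau_0,\\ \{1-(\alpha_k+\alpha_C)\tau\}/2&\text{if }\tau_0\le\tau\le\tau_k,\\ \beta_k\tau_k&\text{if }\tau\ge\tau_k.\end{cases}$$
*For $\tau<\tau_0$, this rate is slower than $v_n(x_n)^{-1/2}$ by a power of $n$.*

We now turn to unknown $\beta$. Positive sequences $w_n(\beta)$, indexed by $\beta\in\mathcal B$, are called *attainable* if a single estimator satisfies $\hat\mu_n-\mu_n=o_{\mathbb P}(w_n(\beta))$ uniformly over $\mathcal P_n(\beta)$, for each $\beta\in\mathcal B$.

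**Theorem 3.** *Assume (1) and let $\mathcal B\subset(0,\infty)^K$ be finite. For each target, the sequences $w_n(\beta)$ are attainable if and only if*
$$r_n(x_n;\beta\wedge\beta')=o\big(w_n(\beta)+w_n(\beta')\big)\qquad\text{for all }\beta,\beta'\in\mathcal B.\tag{4}$$

**Corollary 2.** *Assume (1). Let $\mathcal B$ be any subset of $(0,\infty)^K$ and let $\psi:\mathcal B\to[0,1/2]$. There is an estimator of $\pi_k$ with error $O_{\mathbb P}(n^{-\psi(\beta)+\varepsilon})$ uniformly over $\mathcal P_n(\beta)$, for each $\beta\in\mathcal B$ and $\varepsilon>0$, if and only if*
$$\min(\psi(\beta),\psi(\beta'))\le\Theta(\beta\wedge\beta')\qquad\text{for all }\beta,\beta'\in\mathcal B.\tag{5}$$

**Remark 2.** If $\gamma_*<\gamma_C$, the rate depends on $\beta$ only through $\beta_k$. For finite $\mathcal B$, any sequences of larger order than the minimax rates are then attainable.

If $\gamma_*>\gamma_C$, fix any vector $b$, so that $\Theta(b)<1/2$. Obtain $\beta$ from $b$ by increasing its $k$-th coordinate, and $\beta'$ by increasing all the others. Then $\Theta(\beta)$ and $\Theta(\beta')$ can be made arbitrarily close to $1/2$, while $\beta\wedge\beta'=b$. Every estimator therefore loses a power of $n$ on one of the two classes.

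**Remark 3.** By (5), for each $\theta$ the set $\{\psi\ge\theta\}$ lies entirely in $\{\theta_k\ge\theta\}$ or entirely in $\{\min_{j\ne k}\theta_j\ge\theta\}$. Otherwise it would contain two points with $\Theta(\beta\wedge\beta')<\theta$. For each desired accuracy, one must decide in advance whether to rely on the tail of cause $k$ or on those of its competitors.

## 3 Examples

We take $K=2$. Up to the time unit, a Fréchet cause satisfies (2) with $\beta_j=\alpha_j$. A Burr cause with $\bar F^{(j)}(x)=\pi_j(1+x^{b})^{-\alpha_j/b}$ satisfies it with $\beta_j=b$.

Consider first $(\gamma_1,\gamma_2,\gamma_C)=(0.1,0.25,0.2)$, a configuration simulated by Worms and Worms (2018). Their rates do not cover the second cause, since $\gamma_2>\gamma_C$. However, $\gamma_*=0.1<\gamma_C$. The tail of that cause can thus be estimated at the rate $v_n(x)^{-1/2}$ for $2\le x\le t_2$, and $\pi_2$ at the rate $n^{-1/2}$.

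Next take $\gamma_1=\gamma_2=1$, $\gamma_C=1/4$ and $k=1$. The table gives the minimax exponent $\zeta(\tau)$ at the level $x_n=2n^\tau$.

| Class | $0\le\tau\le\frac1{15}$ | $\frac1{15}\le\tau\le\frac16$ | $\tau\ge\frac16$ |
|---|---|---|---|
| $\beta=(5,\frac12)$ | $\frac25-\tau$ | $\frac13$ | $\frac13$ |
| $\beta=(\frac12,5)$ | $\frac25-\tau$ | $\frac{1-5\tau}2$ | $\frac1{12}$ |
| $\beta=(\frac12,\frac12)$ | $\frac14-\tau$ | $\frac14-\tau$ | $\frac1{12}$ |
| union of the first two | $\frac14-\tau$ | $\frac14-\tau$ | $\frac1{12}$ |

The second and third rows make the same assumption on cause 1, so their difference is due to the competitor alone. The last row shows the price of adaptation. The rate for $\pi_1$ is $n^{-2/5+o(1)}$ on each of the first two classes, but only $n^{-1/4+o(1)}$ on their union.

## 4 Conclusion

In the Hall–Welsh model, the weak censoring condition can be removed for extrapolated quantiles. At lower levels it can be relaxed to $\gamma_*<\gamma_C$, whereas $\gamma_*>\gamma_C$ creates an obstacle for every estimator.

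The results concern rates and not optimal constants, and they require $\rho_j<0$. The adaptation results concern errors that are uniform over classes. The estimators were designed for the proofs and have not been tested numerically.

## 5 Proofs

The lower bounds compare two laws that differ in how some mass is shared between two causes. The upper bounds combine Aalen–Johansen increments with a simple extrapolation. Lemmas 4 and 5 are in the Appendix.

Throughout, $n$ is large. The constants in $\lesssim$, $\asymp$ and $O_{\mathbb P}$ do not depend on $n$, on the levels, or on the law in the class. We write $r_n(x)=r_n(x;\beta)$ and $t_{\max}=\max_jt_j$. From (2), for $u\ge1$,
$$\Big|\frac{\bar F^{(j)}(u)}{c_ju^{-a_j}}-1\Big|\le\frac{u^{-\beta_j}}2,\qquad\frac{a_j}3\le\frac{uf_j(u)}{\bar F^{(j)}(u)}\le3a_j.\tag{6}$$
Moreover, $u^{a_j}\asymp u^{\alpha_j}$ as long as $\log u\lesssim\log n$.

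### 5.1 Proof of Theorem 1

Put $\beta=\beta^0\wedge\beta^1$. If two laws $P_0,P_1$ agree on $\{X\le1\}$, the $\chi^2$ divergence between the corresponding laws of $(Z,\xi)$ is
$$\chi^2=\sum_j\int_1^\infty\frac{(f_{1,j}-f_{0,j})^2}{f_{0,j}}\,\bar G\,du+\int_1^\infty\frac{(\bar F_1-\bar F_0)^2}{\bar F_0}\,dG.\tag{7}$$
By Pinsker's inequality, the total variation distance between the two samples is at most $(n\chi^2/2)^{1/2}$. Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) gives
$$n\chi^2\le\tfrac12,\quad|\mu_n(P_1)-\mu_n(P_0)|>2w\quad\Longrightarrow\quad\max_{i=0,1}\mathbb P_i(|\hat\mu_n-\mu_n|>w)\ge\tfrac14.\tag{8}$$

**Lemma 1.** *Let $2\le x\le t_k$. There are Lipschitz functions $h_1,\dots,h_K$ on $[1,\infty)$ such that $\sum_jh_j(1)=0$ and:*

- *(H1) $h_j=0$ on $[2t_j,\infty)$, and $u|h_j'(u)|\lesssim\sigma_j(u)$;*
- *(H2) $\int_1^\infty\{uh_j'(u)/\sigma_j(u)\}^2\,du/u\lesssim1$;*
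- *(H3) $n\int_1^\infty(\sum_jh_j(u))^2\,u^{\min_j\alpha_j}\,dG(u)\lesssim1$;*
- *(H4) $|h_k(x)|\gtrsim x^{-\alpha_k}r_n(x)$.*

*There is also such a family with (H4) replaced by $|h_k(1)|\gtrsim r_n(2)$.*

*Proof.* It suffices to obtain $|h_k(x)|=\sigma_k(x)$ and, separately for each $j\ne k$,
$$|h_k(x)|=\Delta:=\min(E_k(x),E_j(x)).$$
We then keep the best of these families. Functions that are not mentioned are zero.

For the first value, let $h_k$ be the tent function on $[x/2,2x]$ with peak $\sigma_k(x)$ at $x$. Lemma 4(i) gives (H1) and (H2). The expression in (H3) is at most $n\sigma_k^2(x)(2x)^{\alpha_k}\bar G(x/2)\lesssim1$.

For the second value we may assume $\Delta>0$, so neither $j$ nor $k$ is weak. Let $\kappa$ equal $1$ on $[0,1]$, equal $0$ on $[2,\infty)$, and be linear in between.

*Both causes are strong.* Take
$$h_k(u)=\Delta\,\kappa(u/t_k),\qquad h_j(u)=-\Delta\,\kappa(u/t_j).$$
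Since $\Delta=\min(\sigma_k(t_k),\sigma_j(t_j))$, (H1) and (H2) hold. Let $m\in\{j,k\}$ have the smaller threshold. The sum $h_j+h_k$ vanishes on $[1,t_m]$ and is bounded in absolute value by $\Delta$. By Lemma 4(ii), the expression in (H3) is at most
$$n\Delta^2\int_{t_m}^\infty u^{\alpha_m}\,dG(u)\lesssim\Delta^2/\sigma_m^2(t_m)\le1.\tag{9}$$

*At least one cause is critical.* Write $\{j,k\}=\{l,m\}$ with $l$ critical. If both are critical, choose the labels so that $t_l\le t_m$. We have $\sigma_l\le\sigma_m$, and $x<t_l$ because $\Delta>0$. Put $W=V_l(x,2t_l)\ge\Delta^2$ and
$$h_l(u)=\frac{\Delta}{W}\,V_l(u\vee x,2t_l)\,\mathbb I_{u\le2t_l}.$$
Since $2t_l>2x$, we have $W\gtrsim\sigma_l^2(u)$ for each $u\in[x,2t_l]$. On this interval,
$$u|h_l'(u)|=\Delta\sigma_l^2(u)/W\lesssim\sigma_l(u),$$
and the integral in (H2) equals $\Delta^2/W\le1$.

If $m$ is critical, take $h_m=-h_l$. Then (H1)–(H3) hold. If $m$ is strong, take $h_m(u)=-h_l(u)\kappa(u/t_m)$. In that case
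$$u|h_m'(u)|\le u|h_l'(u)|+2\Delta\,\mathbb I_{t_m\le u\le2t_m}$$
and $\Delta\le\sigma_m(t_m)$, which gives (H1) and (H2). Condition (H3) follows from (9).

In each of these constructions $|h_k(x)|=|h_k(1)|=\Delta$, because $x\le t_k$. For the last assertion of the lemma, use them with $x=2$, and replace the tent by $h_k=-h_j=n^{-1/2}\kappa$ for some $j\ne k$. ∎

Let $c=1/(2K)$ and $f_j^*(u)=c\alpha_ju^{-\alpha_j-1}$. For measurable $e=(e_1,\dots,e_K)$ with supremum norm $\|e\|\le1/2$, let $P^e$ have the densities
$$f_j^*(u)\{1+u^{-\beta_j}e_j(u)\},\qquad u\ge1 .$$
Their total mass is at most $3/4$. The remaining mass is spread uniformly over $[0,1]$ and given to cause 1.

For targets (a) and (c), set $x=x_n$. For target (b), set $x=(c/p_n)^{\gamma_k}\asymp x_n$, which is the quantile whenever $e_k=0$. By Lemma 4(iv), $r_n(x)\asymp r_n(x_n)$.

**The case $x\le t_k$.** Take the functions of Lemma 1, in the second version for target (c). Put $g_j=-u^{\beta_j}h_j'/f_j^*$. By (H1) and Lemma 4(i), $\|g\|\lesssim1$.

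Suppose that $\|e^0\|,\|e^1\|\le1/2$ and $e^1-e^0=\varepsilon g$. The tails of cause $j$ under $P^{e^1}$ and $P^{e^0}$ then differ by $\varepsilon h_j$ on $[1,\infty)$. The two laws agree on $\{X\le1\}$, since $\sum_jh_j(1)=0$. Their densities on $[1,\infty)$ are at least $f_j^*/2$, so (7), (H2) and (H3) give the first of the bounds
$$n\chi^2\lesssim\varepsilon^2,\qquad|\mu_n(P^{e^1})-\mu_n(P^{e^0})|\gtrsim\varepsilon\,r_n(x).\tag{10}$$
For targets (a) and (c), the second bound comes directly from Lemma 1. For target (b), it follows from (H4) and (6), provided that $x$ is the quantile of one of the two laws.

We now divide the perturbation between the two classes. Let $I=\{j:\beta_j^1=\beta_j\}$ and
$$e_j^1=\varepsilon g_j\,\mathbb I_{j\in I},\qquad e_j^0=-\varepsilon g_j\,\mathbb I_{j\notin I}.$$
Each cause is perturbed only in a class where its exponent equals $\beta_j$, and it is exactly Pareto in the other class. Hence $P^{e^i}\in\mathcal P_n(\beta^i)$ for small fixed $\varepsilon$. One of $e_k^0,e_k^1$ is zero, so (10) applies to all three targets. Then (8) gives the result.

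**The case $x>t_k$.** We use the alternative of Hall and Welsh (1984). Let $P_0$ be the law with $e=0$, which belongs to both classes. Put $s=t_k/2$ and $\delta=\varepsilon t_k^{-\beta_k}$. Obtain $P_1$ from $P_0$ by multiplying $\bar F^{(k)}(u)$ by $(u/s)^{-\delta}$ for $u>s$.

The new density has the form (2), with $a_k=\alpha_k+\delta$, $c_k=cs^\delta\in[c,2c]$ and $\eta_k=0$ on $(s,\infty)$. For $1\le u\le s$,
$$|\eta_k(u)|=1-\frac{\alpha_k}{\alpha_k+\delta}\Big(\frac us\Big)^\delta\le\delta\Big(\gamma_k+\log\frac su\Big)\le\varepsilon\Big(\gamma_k+\frac1{\beta_k}\Big)u^{-\beta_k}.$$
For small $\varepsilon$, the law $P_1$ thus belongs to whichever class has $k$-th exponent $\beta_k$.

For $u>s$, the density and the tail of cause $k$ change by relative amounts at most $\delta(\gamma_k+\log(u/s))$. Both terms of (7) are therefore $O(\delta^2s^{-\alpha_k}\bar G(s))$, and
$$n\chi^2\lesssim\delta^2v_n(t_k)=\varepsilon^2.$$
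The two values of $\log\bar F^{(k)}(x)$ differ by $\delta\log(x/s)\gtrsim\varepsilon r_n(x)$. For target (b), (6) gives the same separation up to a constant. Again (8) applies. ∎

### 5.2 Proof of Proposition 1

Let $\mathcal E$ be the set of $e$ with $\|e\|\le1/2$ and $e_j(u)\to-1/4$ as $u\to\infty$, for each $j$. It is complete for the supremum norm.

For fixed $n$, the law of the sample under $P^e$ is continuous in $e$ for total variation. The target $\mu_n(P^e)$ is continuous too, by (6) in the case of the quantile. By Fatou's lemma, $e\mapsto\mathbb P^e(|\hat\mu_n-\mu_n|>w_n)$ is lower semicontinuous. Hence the sets
$$\mathcal A_m=\big\{e\in\mathcal E:\ \mathbb P^e(|\hat\mu_n-\mu_n|>w_n)\le1/5\text{ for all }n\ge m\big\}$$
are closed.

If the proposition failed, these sets would cover $\mathcal E$. By Baire's theorem, some $\mathcal A_m$ would contain a ball of $\mathcal E$. Moving its centre $e^0$ slightly towards the constant $-1/4$ and shrinking the radius, we may assume $\|e^0\|<1/2$.

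Construct $g$ as above with $x=x_n$. For target (b), use instead the quantile $x$ of $P^{e^0}$, which satisfies $x\asymp x_n$ and $x\le x_n\le t_k$. The function $g$ has compact support and is bounded uniformly in $n$. For a small fixed $\varepsilon$, the point $e^1=e^0+\varepsilon g$ thus lies in $\mathcal A_m$ for every large $n$. Since $w_n=o(r_n(x_n))$, (10) and (8) give an error probability at least $1/4$ at $e^0$ or at $e^1$. This is a contradiction. ∎

### 5.3 Proof of Theorem 2

The sample is split into two halves. The first selects the tuning parameters, and $F_n^{(j)}$ and $\bar F_n$ are computed from the second. Using half the sample changes only the constants in Lemma 5. Whenever an expression below is undefined, we set $\hat\mu_n=0$.

#### 5.3.1 Definition of the estimators

From the first half, let $\tilde S$ be the Kaplan–Meier estimator of $\bar G$, and let $u_j$ be the $\lceil\sqrt n\rceil$-th largest observation with $\xi=j$. Put
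$$\tilde\alpha_j=\frac{\log(\sqrt n\,\tilde S(u_j))}{\log u_j},\qquad\tilde\sigma_j^2(u)=\frac{u^{-\tilde\alpha_j}}{n\tilde S(u)},\qquad\tilde t_j=\sup\{t\ge1:nt^{-\tilde\alpha_j-2\beta_j}\tilde S(t)\ge1\}.$$

For a threshold $s$, let $A$ and $B$ be the masses that $F_n^{(j)}$ gives to $(s,2s]$ and $(2s,4s]$. Define
$$\hat a_j(s)=\log_2\frac AB,\qquad\hat m_j(s)=\frac A{1-\min(B/A,\,2^{-\tilde\alpha_j/2})},\qquad\hat\pi_j(s)=F_n^{(j)}(s)+\hat m_j(s),$$
with $\hat m_j(s)=0$ if $A=0$. Apart from the truncation, this is the geometric extrapolation used by Escobar-Bach and Van Keilegom (2019).

For a level $x$, consider three estimators of $\pi_k$:
$$\Pi_1=\hat\pi_k(\tilde t_k),\qquad\Pi_2=1-\sum_{j\ne k}\hat\pi_j(\tilde t_j),\qquad\Pi_3=1-\sum_{j\ne k}\hat\pi_j(\tilde t_j\vee x).$$
With $D_j(y,s)=V_j(y\wedge s,2(y\vee s))^{1/2}$, associate to them the bounds
$$b_1=D_k(x,t_k),\qquad b_2=D_k(1,x)+\sum_{j\ne k}D_j(1,t_j),\qquad b_3=\sigma_k(x)+\sum_{j\ne k}D_j(x,t_j\vee x).$$
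Let $\tilde b_i$ be the same expressions computed with $\tilde\sigma_j$ and $\tilde t_j$. Let $\Pi(x)$ be the $\Pi_i$ with the smallest $\tilde b_i$.

Write $\hat m=\hat m_k(\tilde t_k)$ and $\hat a=\hat a_k(\tilde t_k)$. Then $\hat\mu_n$ is the logarithm of the following quantity.

- **(a)** If $x_n\le\tilde t_k$, take $\Pi(x_n)-F_n^{(k)}(x_n)$. Otherwise take $\hat m\,(x_n/\tilde t_k)^{-\hat a}$.
- **(b)** Put $\tilde x=p_n^{-1/\tilde\alpha_k}$. If $\tilde x\le\tilde t_k$, take $\inf\{y\ge0:\Pi(\tilde x)-F_n^{(k)}(y)\le p_n\}$. Otherwise take the Weissman-type estimator $\tilde t_k(\hat m/p_n)^{1/\hat a}$.
- **(c)** Take $\Pi(2)$.

#### 5.3.2 Two lemmas

**Lemma 2.** *On an event that depends only on the first half, and whose probability tends to one uniformly over $\mathcal P_n(\beta)$, we have for all $j$*
$$|\tilde\alpha_j-\alpha_j|\lesssim1/\log n,\qquad\tilde t_j\asymp t_j,\qquad\tilde\sigma_j\asymp\sigma_j\ \text{ on }[1,t_{\max}\log n].$$

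*Proof.* The continuous function $Q(u)=\mathbb P(Z>u,\xi=j)$ lies between $\bar G(2u)\{\bar F^{(j)}(u)-\bar F^{(j)}(2u)\}$ and $\bar G(u)\bar F^{(j)}(u)$. Hence $Q(u)\asymp u^{-a_j}\bar G(u)$ for $u\ge1$.

Define $z_-<z_+$ by $Q(z_-)=4n^{-1/2}$ and $Q(z_+)=n^{-1/2}$. Then $\log z_\pm\asymp\log n$. By Chebyshev's inequality for the binomial counts, $u_j\in[z_-,z_+]$ with probability tending to one. In that case $u_j^{\alpha_j}\asymp\sqrt n\,\bar G(u_j)$.

Both $n\bar H(z_+)$ and $n\bar H(t_{\max}\log n)$ tend to infinity, the latter by Lemma 4(iii). By Lemma 5, $\tilde S/\bar G\in[1/2,3/2]$ up to the larger of these two points, with probability tending to one. Thus $u_j^{\tilde\alpha_j-\alpha_j}\asymp1$, which gives the first and third assertions.

The function defining $\tilde t_j$ is decreasing. On $[1,t_{\max}\log n]$ it is comparable to $nt^{-\alpha_j-2\beta_j}\bar G(t)$. For $\lambda>1$, the latter is at least $\lambda^{\alpha_j}$ at $t_j/\lambda$ and at most $\lambda^{-\alpha_j}$ at $\lambda t_j$. A large fixed $\lambda$ gives the second assertion. ∎

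From now on we condition on a first half belonging to this event. The thresholds are then deterministic, and all bounds are uniform in the conditioning.

**Lemma 3.** *Let $1\le x\le\tilde t_k$ and $y\ge1$ be deterministic, with $y\asymp x$. Then*
$$\Pi(x)-F_n^{(k)}(y)-\bar F^{(k)}(y)=O_{\mathbb P}\big(x^{-\alpha_k}r_n(x)\big).\tag{11}$$
*Moreover,*
$$\hat a-a_k=O_{\mathbb P}(t_k^{-\beta_k}),\qquad\log\{\hat m/\bar F^{(k)}(\tilde t_k)\}=O_{\mathbb P}(t_k^{-\beta_k}).\tag{12}$$

*Proof.* Let $t_j\lesssim s\lesssim t_{\max}$. Put $A_0=c_js^{-a_j}(1-2^{-a_j})$ and $B_0=2^{-a_j}A_0$. By Lemma 5, (2) and Lemma 4(i),
$$|A-A_0|+|B-B_0|=O_{\mathbb P}(\sigma_j(s))+O(s^{-\alpha_j-\beta_j})=O_{\mathbb P}(\sigma_j(s)).$$

For $0<q<1$, the map $(A,B)\mapsto A/\{1-\min(B/A,q)\}$ is continuous and piecewise smooth on $[0,\infty)^2$, with partial derivatives bounded by $(1-q)^{-2}$. Here $q=2^{-\tilde\alpha_j/2}$ stays away from one and exceeds $2^{-a_j}$. The value of the map at $(A_0,B_0)$ is therefore $c_js^{-a_j}$. With (6), we obtain
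$$\hat m_j(s)-\bar F^{(j)}(s)=O_{\mathbb P}(\sigma_j(s)).$$
For $j=k$ and $s=\tilde t_k$ we have $\sigma_k(s)/A_0\asymp t_k^{-\beta_k}\to0$, and (12) follows.

Apply Lemma 5 between $y$ and $s$, and then between $0$ and $s$. The interval $[0,1]$ contributes at most $\sigma_j^2(1)$ to the variance bound. This gives
$$\hat\pi_j(s)-F_n^{(j)}(y)-\bar F^{(j)}(y)=O_{\mathbb P}(D_j(y,s)),\qquad\hat\pi_j(s)-\pi_j=O_{\mathbb P}(D_j(1,s)).\tag{13}$$
Since $D_j(y,s)\gtrsim\sigma_j(y)+\sigma_j(s)$, changing $y$ or $s$ by a bounded factor changes $D_j$ by a bounded factor. In particular, $\tilde b_i\asymp b_i$.

We check that $\Pi_i-F_n^{(k)}(y)$ estimates $\bar F^{(k)}(y)$ with error $O_{\mathbb P}(b_i)$. For $i=1$, this is the first part of (13). For $i=2$, use the second part together with $F_n^{(k)}(y)-F^{(k)}(y)=O_{\mathbb P}(D_k(1,y))$. For $i=3$, the identity $\sum_jF_n^{(j)}=1-\bar F_n$ gives
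$$\Pi_3-F_n^{(k)}(y)=\bar F_n(y)-\sum_{j\ne k}\big\{\hat\pi_j(\tilde t_j\vee x)-F_n^{(j)}(y)\big\}.$$
By Lemma 5, the error of $\bar F_n(y)$ is $O_{\mathbb P}(\sum_j\sigma_j(y))=O_{\mathbb P}(b_3)$. The other terms are covered by (13).

It remains to show that $\min_ib_i\lesssim x^{-\alpha_k}r_n(x)$. If $x>t_k$, then $x\asymp t_k$ and $b_1\asymp\sigma_k(t_k)$, which suffices.

Let $x\le t_k$. By Lemma 4(i)–(ii), $b_1\lesssim\sigma_k(x)+E_k(x)$ whatever the type of cause $k$. This settles the case where $k$ is weak. If $k$ is not weak, we need in addition
$$\min(b_2,b_3)\lesssim\sigma_k(x)+\max_{j\ne k}E_j(x).\tag{14}$$

Suppose that some $j\ne k$ is strong. Lemma 4(ii)–(iii) gives
$$b_2\lesssim\sigma_k(x)+\max_{j\ne k}E_j(x)+n^{-1/2+o(1)},$$
and the last term is negligible compared with the $E_j$ of a strong cause.

Suppose that no $j\ne k$ is strong. Then $\sigma_j\le\sigma_k$ and $D_j(x,t_j\vee x)\lesssim\sigma_j(x)+E_j(x)$ for each $j\ne k$. So $b_3$ satisfies (14). ∎

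#### 5.3.3 End of the proof

*Target (a).* If $x_n\le\tilde t_k$, apply (11). Since $\bar F^{(k)}(x_n)\asymp x_n^{-\alpha_k}$ and $r_n(x_n)\lesssim t_k^{-\beta_k}\to0$, the logarithmic error is $O_{\mathbb P}(r_n(x_n))$.

For the other case, (6) gives, whenever $y\gtrsim t_k$,
$$\log\bar F^{(k)}(y)=\log\bar F^{(k)}(\tilde t_k)-a_k\log(y/\tilde t_k)+O(t_k^{-\beta_k}).\tag{15}$$
Take $y=x_n$ and use (12) and Lemma 4(iv).

*Target (c).* Use (11) with $x=y=2$, together with $F_n^{(k)}(2)-F^{(k)}(2)=O_{\mathbb P}(n^{-1/2})$ and $\pi_k\ge1/(2L)$.

*Target (b).* Suppose that $\tilde x\le\tilde t_k$. Then $\log(1/p_n)\lesssim\log n$, so $\tilde x\asymp x_n\asymp x_{p_n}^{(k)}$ and $r_n(x_n)\lesssim t_k^{-\beta_k}$. For fixed $M$, put
$$y_\pm=x_{p_n}^{(k)}\exp(\pm Mr_n(x_n)).$$
By (6), both $\bar F^{(k)}(y_-)-p_n$ and $p_n-\bar F^{(k)}(y_+)$ are at least a constant times $Mp_nr_n(x_n)$. By (11), the estimation errors at $y_\pm$ are $O_{\mathbb P}(p_nr_n(x_n))$. For large $n$ none of these constants depends on $M$, since $Mr_n(x_n)\to0$. The function $\Pi(\tilde x)-F_n^{(k)}$ is non-increasing. The estimator therefore lies in $[y_-,y_+]$ with limiting probability arbitrarily close to one when $M$ is large.

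Suppose that $\tilde x>\tilde t_k$. Then $p_n\lesssim t_k^{-\alpha_k}$, so both $x_n$ and $x_{p_n}^{(k)}$ are at least a constant times $t_k$. Use (15) with $y=x_{p_n}^{(k)}$, and then (12). The logarithmic error is
$$O_{\mathbb P}\Big(t_k^{-\beta_k}\big\{1+|\log(\bar F^{(k)}(\tilde t_k)/p_n)|\big\}\Big).$$
The logarithm here equals $\alpha_k\log(x_n/t_k)+O(1)$, and Lemma 4(iv) concludes the proof. ∎

### 5.4 Proof of Theorem 3

If (4) fails for some pair, then $w_n(\beta)+w_n(\beta')\lesssim r_n(x_n;\beta\wedge\beta')$ along a subsequence. Attainability would then contradict Theorem 1.

Conversely, assume (4). As $\mathcal B$ is finite, there is $\varepsilon_n\to0$ such that (4) still holds for $\omega(\beta)=\varepsilon_nw_n(\beta)$. Let $T_{\beta,\beta'}$ be the estimator of Theorem 2 for the exponents $\beta\wedge\beta'$. We combine these by a min–max rule of the kind used by Juditsky and Nemirovski (2020):
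$$\hat\mu_n=\min_{\beta\in\mathcal B}\max_{\beta'\in\mathcal B}\big\{T_{\beta,\beta'}+\omega(\beta)-\omega(\beta')\big\}.$$

Fix $b\in\mathcal B$. We have $\mathcal P_n(b)\subset\mathcal P_n(b\wedge\beta)$ for every $\beta$. With probability tending to one uniformly over $\mathcal P_n(b)$, it follows that
$$|T_{b,\beta}-\mu_n|\le\omega(b)+\omega(\beta)\qquad\text{for all }\beta\in\mathcal B.$$
On this event, choosing $\beta=b$ in the minimum gives $\hat\mu_n\le\mu_n+2\omega(b)$. Choosing $\beta'=b$ in each maximum gives $\hat\mu_n\ge\mu_n-2\omega(b)$. ∎

### 5.5 Proofs of Corollaries 1 and 2

*Corollary 1.* By Lemma 4(iii), $n^{-1/2}+E_j(2)=n^{-\theta_j+o(1)}$ for every $j$, which gives (i). In case (ii), the minimum in (3) is zero.

In case (iii), $\theta_k\le\Theta(\beta)<1/2$ and $1-2\theta_k=(\alpha_C-\alpha_k)\tau_k$. Hence $0<\tau_0\le\tau_k$. The minimum in (3) is $n^{-\Theta(\beta)+o(1)}$, and $v_n(x_n)=n^{1-(\alpha_k+\alpha_C)\tau+o(1)}$. Comparing exponents gives $\zeta$. ∎

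*Corollary 2.* Necessity follows from Theorem 1 and Corollary 1(i).

For sufficiency, note that $\Theta$ is $\gamma_C$-Lipschitz for the maximum norm. Given an integer $m$, round the coordinates of each $\beta\in\mathcal B\cap[1/m,m]^K$ down to multiples of $1/m$. This produces a finite set. For $b$ in this set, let $\psi_m(b)$ be the supremum of $\psi$ over the vectors rounded to $b$. By (5),
$$\min(\psi_m(b),\psi_m(b'))\le\Theta(b\wedge b')+\gamma_C/m.$$

Theorem 3 thus applies with $w_n(b)=n^{-\psi_m(b)+2\gamma_C/m}$. It provides an estimator and an integer $n_m$ such that, for $n\ge n_m$, the error exceeds $w_n(b)$ with probability at most $1/m$ on each $\mathcal P_n(b)$. Take the $n_m$ increasing, and use the $m$-th estimator for $n_m\le n<n_{m+1}$. Rounding down enlarges the class, and each fixed $\beta$ is covered for all large $m$. This estimator therefore has the required property. ∎

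## 6 Appendix

**Lemma 4.** *Assume (1). The following statements hold for large $n$, uniformly in arguments at least equal to one.*

*(i) If $u\asymp u'$, then $\sigma_j(u)\asymp\sigma_j(u')$. If $\gamma_j\le\gamma_l$, then $\sigma_j\le\sigma_l$. We have $\sigma_j(u)\lesssim u^{-\alpha_j-\beta_j}$ for $u\lesssim t_j$, and the reverse inequality for $u\gtrsim t_j$.*

*(ii) If $j$ is weak, then $V_j(u,\infty)\lesssim\sigma_j^2(u)$. If $j$ is strong, then*
$$V_j(1,2u)\lesssim\sigma_j^2(u),\qquad n\int_u^\infty s^{\alpha_j}dG(s)\lesssim\sigma_j^{-2}(u).$$

*(iii) We have $t_j=n^{\tau_j+o(1)}$, and $n\bar H(t_{\max}\log n)\to\infty$ uniformly over $\mathcal P_n(\beta)$. If $j$ is strong, then $\theta_j<1/2$ and $E_j=n^{-\theta_j+o(1)}$. Otherwise $\theta_j=1/2$ and $V_j(1,t_{\max}\log n)\le n^{-1+o(1)}$.*

*(iv) For $x\lesssim t_k$, $r_n(x)\lesssim t_k^{-\beta_k}$. For $x\gtrsim t_k$, $r_n(x)\asymp t_k^{-\beta_k}(1+|\log(x/t_k)|)$. If $x\asymp x'$, then $r_n(x)\asymp r_n(x')$.*

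*Proof.* The function $n\sigma_j^2$ does not depend on $n$. It is positive, continuous and regularly varying with index $\alpha_C-\alpha_j$. Also, $\sigma_j(u)u^{\alpha_j+\beta_j}$ is increasing and equals one at $t_j$. This gives (i). Part (ii) is Karamata's theorem (Bingham et al., 1987, Section 1.5), after an integration by parts for the last bound.

Part (iii) follows from $\bar G(u)=u^{-\alpha_C+o(1)}$. In particular, if $t_j=t_{\max}$, then $n\bar H(t_{\max}\log n)\ge n^{2\beta_j\tau_j+o(1)}$.

For (iv), note that $\sigma_k^2(u)=u^{-2\alpha_k}/v_n(u)\le u^{-2\alpha_k}t_k^{-2\beta_k}$ when $u\le t_k$. Hence $x^{\alpha_k}(\sigma_k(x)+E_k(x))\lesssim t_k^{-\beta_k}$ for $x\le t_k$. Together with $v_n(x)\asymp t_k^{2\beta_k}$ for $x\asymp t_k$, this proves the first two claims.

The third claim then needs checking only for $x,x'\le t_k$ and $k$ not weak. Each $E_j$ is constant unless $j$ is critical. If $j$ is critical, then $|E_j^2(x)-E_j^2(x')|\lesssim\sigma_j^2(x)\le\sigma_k^2(x)$. The claim follows. ∎

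The last lemma uses the classical martingale representation of product-limit estimators (Andersen et al., 1993, Chapter IV). It needs no tail assumption.

**Lemma 5.** *Let $F$ and $G$ be continuous, and let $0\le y\le z$ with $\bar H(z)>0$. Put*
$$W=\int_y^z\frac{dF^{(j)}}{n\bar G},\qquad\epsilon=\frac{36}{n\bar H(z)}.$$
*For $M>0$, each of the events*
$$\Big|\int_{(y,z]}d(F_n^{(j)}-F^{(j)})\Big|>M\sqrt W,\qquad|\bar F_n(z)-\bar F(z)|>M\sqrt{\frac{\bar F(z)}{n\bar G(z)}}$$
*has probability at most $80M^{-2}+\epsilon$. Moreover, $\mathbb P(\sup_{[0,z]}|\bar G_n/\bar G-1|>1/2)\le\epsilon$.*

*Proof.* Let $Y(u)=\#\{i:Z_i\ge u\}$, and let $N_j$ count the observed failures of cause $j$. The processes $M_j=N_j-\int Y\,dF^{(j)}/\bar F$ are orthogonal martingales with $d\langle M_j\rangle=Y\,dF^{(j)}/\bar F$. Put $R=\bar F_n/\bar F$. While $Y>0$,
$$dR=-\frac{R_-}Y\sum_ldM_l,\qquad dF_n^{(j)}=\frac{\bar FR_-}Y\,dM_j+R_-\,dF^{(j)}.$$
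The second identity uses $n\bar F_n(u^-)\bar G_n(u^-)=Y(u)$.

Let $J$ be the predictable indicator of $\{Y\ge n\bar H/2,\ R_-\le2\}$, and put $U=-\int JR_-Y^{-1}\sum_ldM_l$. Then
$$d\langle U\rangle\le\frac{8\,dF}{n\bar F^2\bar G},\qquad\langle U\rangle(z)\le\frac8{n\bar H(z)}.$$
The process $Y(u^+)/(n\bar H(u))$ is a martingale with mean one and variance at most $1/(n\bar H(z))$ on $[0,z]$. By Doob's inequality, the event
$$\Omega=\{Y\ge n\bar H/2\text{ and }|U|\le1/2\text{ on }[0,z]\}$$
has probability at least $1-\epsilon$.

On $\Omega$, we have $R=1+U\le3/2$ up to and including the time $z\wedge\inf\{u:R(u)>2\}$. By right continuity, this infimum exceeds $z$. Hence $J=1$ and $R=1+U$ on $[0,z]$. Chebyshev's inequality gives the bound for $\bar F_n(z)$. Exchanging the roles of $X$ and $C$ gives the assertion on $\bar G_n$.

On $\Omega$, Fubini's theorem yields
$$\int_{(y,z]}d(F_n^{(j)}-F^{(j)})=\int_y^z\frac{J\bar FR_-}Y\,dM_j+\int_0^z\Psi\,dU,\qquad\Psi(s)=F^{(j)}(z)-F^{(j)}(s\vee y).$$
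The first integral has second moment at most $8W$. For the second, put $\phi=\mathbb I_{(y,z]}\,\bar G^{-1/2}\,dF^{(j)}/dF$. Since $\bar G$ is non-increasing, $\Psi(s)\bar G(s)^{-1/2}\le\int_s^\infty\phi\,dF$. By Hardy's inequality and $dF^{(j)}/dF\le1$, its second moment is at most
$$\frac8n\int\Big(\frac1{\bar F(s)}\int_s^\infty\phi\,dF\Big)^2dF(s)\le\frac{32}n\int\phi^2dF\le32W.$$
The sum of the two integrals has second moment at most $80W$, and Chebyshev's inequality completes the proof. ∎

## References

Andersen, P.K., Borgan, Ø., Gill, R.D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Beirlant, J., Bladt, M. and Van Keilegom, I. (2025). Non-parametric cure models through extreme-value tail estimation. arXiv:2504.00243.

Beirlant, J., Worms, J. and Worms, R. (2019). Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behavior. *J. Statist. Plann. Inference* 202, 31–56.

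Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). *Regular Variation*. Cambridge University Press.

Cai, T.T. and Low, M.G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* 33, 2311–2343.

Carpentier, A. and Kim, A.K.H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* 25, 1133–1144.

Drees, H. (1998). Optimal rates of convergence for estimates of the extreme value index. *Ann. Statist.* 26, 434–448.

Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. *Bernoulli* 14, 207–227.

Escobar-Bach, M. and Van Keilegom, I. (2019). Non-parametric cure rate estimation under insufficient follow-up by using extremes. *J. R. Stat. Soc. B* 81, 861–880.

Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12, 1079–1084.

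Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Inf. Inference* 9, 423–453.

Necir, A., Guesmia, N.E. and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

Novak, S.Y. (2014). Lower bounds to the accuracy of inference on heavy tails. *Bernoulli* 20, 979–989.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Worms, J. and Worms, R. (2018). Extreme value statistics for censored data with heavy tails under competing risks. *Metrika* 81, 849–889. Result numbers refer to arXiv:1701.05458.
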